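# A Minimax Theorem for Semivectorial Bilevel Optimal Control Problems in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel optimal control problems in which $p$ cooperating followers answer a leader with an arbitrary Pareto optimal control. The leader has an energy budget, observes the past controls of the followers, and commits to a nonanticipative strategy. We assume time-invariant data, contracting dynamics that are affine in the followers' control, coercive follower costs that are convex in that control, and a Slater condition. No convexity in the state is required.

We prove that, per unit of time and as the horizon grows, the pessimistic value equals the worst value of an ordinary Stackelberg problem against a single follower whose weighted objective is known to the leader. When the leader is subject only to a pointwise bound, the optimistic value equals the best such value.

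For stable linear-quadratic problems with positive definite follower matrices, we express the pessimistic limit through a Riccati equation and finite-dimensional programs. If in addition the worst weights satisfy an explicit regularity condition and the leader's cost is coercive in the state, then his total loss from not knowing which Pareto optimum will be selected is bounded independently of the horizon. In open loop this loss can be proportional to the horizon.

## 1 Introduction

This paper determines the long-horizon value of semivectorial bilevel optimal control problems in which the leader may react to what the followers have done.

In these problems, due to Bonnel and Morgan [8, 9] (see [7] for the static case), a leader with a scalar cost faces $p$ followers who cooperate. All he knows about their agreement is that it is Pareto optimal. He may take two attitudes:

(i) the optimistic one, in which he counts on the efficient response that is best for him;

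(ii) the pessimistic one, in which he protects himself against every efficient response.

If the leader knew that the followers minimize a given weighted sum $\theta\cdot\mathbf J_f$ of their costs, he would face an ordinary Stackelberg problem. The basic question is whether the semivectorial problem reduces to one such problem. In the convex open-loop setting of [8] it does for an optimistic leader. The pessimistic optimality conditions of [8, Theorem 9] also involve a single weight, but their proof treats a min-max point as a saddle point. Subsection 6.3 shows that these conditions can fail, and that the gap between min-max and max-min can be proportional to the horizon.

The closest earlier work concerns the following problems:

- open-loop minimax control, where the multiplier is a measure on the set of scenarios [17, 19];
- closed-loop Stackelberg games with one follower whose objective is known (see [5] for the classical theory, [14] for a reduction to stochastic targets, and [11] for mean-payoff games on graphs);
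- pessimistic leaders facing the Nash equilibria of noncooperative followers [16];
- Stackelberg–Pareto synthesis, which is the closed-loop pessimistic problem on finite graphs with Boolean objectives [10];
- commitment in repeated bimatrix games against finitely many possible opponents, for which [2] gives algorithms, including one for the worst-case criterion.

We show that feedback restores the reduction to one weight. Let $\mathrm{Pes}(T)$ be the closed-loop pessimistic value on $[0,T]$, and $\mathrm{St}_\theta(T)$ the closed-loop Stackelberg value against the known weight $\theta$. For time-invariant contracting systems, under the assumptions of Section 2, we prove (Theorem 2) that

$$\lim_{T\to\infty}\frac{\mathrm{Pes}(T)}{T}=\max_{\theta}\ \lim_{T\to\infty}\frac{\mathrm{St}_\theta(T)}{T}.\tag{1}$$

This holds for efficient, weakly efficient and properly efficient responses. It holds although, for a fixed strategy, the followers' problem is not convex and weighted sums need not describe its efficient set. For a leader subject only to a pointwise bound, the optimistic value is obtained by replacing the maximum with a minimum (Theorem 1).

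In the stable linear-quadratic case we compute (1) from the data (Theorem 3). If the worst weights are regular and the leader's cost is coercive in the state, we prove the much sharper estimate
$$\mathrm{Pes}(T)=\sup_\theta\mathrm{St}_\theta(T)+O(1)$$
(Theorem 4). A regular worst weight also satisfies a finite system of optimality conditions (Corollary 1). We have not found these results in the literature.

Several tools are borrowed. Supporting a plan by a threat goes back to Germeier [13]. Threats against an unknown objective come from Blackwell's approachability theorem [6, 3], and they are combined with menus of outcomes in [2]. Dominating bad plays by witness plays appears in [10]. Updating weights through a regularized potential is taken from online optimization [1, 15].

Here the state has inertia, the controls are unbounded, and the followers may use any exactly efficient response. Moreover, the usual approachability estimate loses a term of order $\sqrt T$. The main technical step, Proposition 1, puts the state into the potential and combines a continuous feedback with finite blocks. It yields one threat that works for all weights with a bounded loss.

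## 2 Preliminaries and problem statement

The assumptions of this section are in force throughout. The final time $T\ge1$ is fixed, and there is no terminal cost or terminal constraint. The state $x(t)\in\mathbb R^n$ satisfies

$$\dot x=a(x,u_l)+B_fu_f,\qquad x(0)=x_0,\tag{2}$$

where $u_l$ is the control of the leader and $u_f$ collects the controls of the followers. For a given $\rho>0$, the admissible controls are

$$\mathcal U_l(T)=\{u_l\in L_2:\ u_l(t)\in U_l\text{ a.e.},\ \|u_l\|_2^2\le\rho T\},\qquad \mathcal U_f(T)=\{u_f\in L_2:\ u_f(t)\in U_f\text{ a.e.}\}.$$

With $z=(u_l,u_f,x)$, the costs are $J_j=\int_0^Tf_j(z(t))\,dt$ for $j\in\{l,1,\dots,p\}$. We write $\mathbf f=(f_1,\dots,f_p)$, $\mathbf J_f=(J_1,\dots,J_p)$ and $J=(J_l,\mathbf J_f)$. A superscript $\xi$ means that the initial state is $\xi$ instead of $x_0$.

The closed unit simplex of $\mathbb R^p$ is $\Theta$, the vector of ones is $\mathbf 1$, and vector inequalities are componentwise. The letter $C$ denotes constants that do not depend on the horizon or on the controls.

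We make the following *preliminary assumptions* $(\mathcal{PA})$:

- $U_l\subset\mathbb R^{m_l}$ is closed and contains $0$, while $U_f\subset\mathbb R^{m_f}$ is closed, convex and contains $0$ and another point;
- $a$ is Lipschitz, and $(a(x,u)-a(x',u))\cdot(x-x')\le-\beta|x-x'|^2$ for some $\beta>0$;
- on $U_l\times U_f\times\mathbb R^n$, each $f_j$ is nonnegative and $|f_j(z)-f_j(z')|\le C(1+|z|+|z'|)|z-z'|$;
- for $i=1,\dots,p$, the function $f_i$ is convex in $u_f$, and $f_i\ge c(|u_f|^2+|x|^2)-C$ for some $c>0$.

**Definition 1.** A *strategy* is a map $\gamma:\mathcal U_f(T)\to\mathcal U_l(T)$ such that, for every $t$, controls that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. The set of strategies is $\Gamma(T)$, and $J(\gamma,u_f)$ is the cost of the pair $(\gamma(u_f),u_f)$. A strategy is *closed* if the set $\mathbf J_f(\gamma,\mathcal U_f(T))+\mathbb R^p_+$ is closed.

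For $\sigma=e,we,pe$, let $\mathcal E_\sigma(\gamma)$ be the set of efficient, weakly efficient or properly efficient controls for $\mathbf J_f(\gamma,\cdot)$. We use only the following facts [12]:

- $\mathcal E_{pe}\subset\mathcal E_e\subset\mathcal E_{we}$;
- a control belongs to $\mathcal E_{we}$ exactly when no control strictly lowers all $p$ costs;
- a minimizer of $\theta\cdot\mathbf J_f$ with $\theta\in\Theta$ belongs to $\mathcal E_{we}$, and to $\mathcal E_{pe}$ if all $\theta_i>0$.

The optimistic, pessimistic and single-follower values are

$$\mathrm{Opt}_\sigma(T)=\inf_{\gamma\in\Gamma(T)}\ \inf_{u_f\in\mathcal E_\sigma(\gamma)}J_l(\gamma,u_f),\qquad \mathrm{Pes}_\sigma(T)=\inf_{\gamma\text{ closed}}\ \sup_{u_f\in\mathcal E_\sigma(\gamma)}J_l(\gamma,u_f),$$

$$\mathrm{St}_\theta(T)=\inf\{J_l(\gamma,u_f):\ \gamma\in\Gamma(T),\ u_f\text{ minimizes }\theta\cdot\mathbf J_f(\gamma,\cdot)\}.$$

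**Remark 1.** Closedness prevents the pessimistic leader from profiting from the nonexistence of efficient responses. Open-loop controls are the constant strategies, and they are closed (see the proof of Proposition 2). If $B_f$ is injective, observing the state is enough to recover $u_f$.

The *threat value* of a weight is

$$v_T(\theta)=\sup_{\gamma\in\Gamma(T)}\ \inf_{u_f}\ \theta\cdot\mathbf J_f(\gamma,u_f),\qquad v(\theta)=\limsup_{T\to\infty}\frac{v_T(\theta)}T.\tag{3}$$

A *periodic process* $\pi$ is a triple $(u_l,u_f,x)$ of some period $L\ge1$ that solves the differential equation in (2), with controls in $\mathcal U_l(L)\times\mathcal U_f(L)$. Its mean cost over a period is $y(\pi)=(y_l(\pi),y_f(\pi))\in\mathbb R\times\mathbb R^p$. Let $Y$ be the convex hull of all these vectors, and put

$$V(\theta)=\inf\{y_l:\ y\in Y,\ \theta\cdot y_f\le v(\theta)\},\qquad V^*=\sup_\Theta V.\tag{4}$$

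Finally, we assume the Slater condition

$$(\mathcal S)\qquad\text{for each }\theta\in\Theta\text{ there is }y\in Y\text{ with }\theta\cdot y_f<v(\theta).$$

It says that a hostile leader is strictly worse for the followers than a helpful one. It holds automatically in the setting of Section 6.

## 3 The lower level problem

### 3.1 Estimates and periodic processes

By $(\mathcal{PA})$, trajectories with the same controls and initial states $\xi,\xi'$ satisfy

$$|x(t)-x'(t)|\le e^{-\beta t}|\xi-\xi'|,\tag{5}$$

$$|x(t)|\le e^{-\beta t}|\xi|+C\int_0^te^{-\beta(t-s)}\big(1+|u_l(s)|+|u_f(s)|\big)\,ds.\tag{6}$$

**Lemma 1.** *Consider admissible controls on $[0,T]$ and $\theta\in\Theta$.*

*(a) For every initial state, $\|z\|_2^2+|J^\xi|\le C(T+\theta\cdot\mathbf J_f^\xi)$.*

*(b) If $|\xi|,|\xi'|\le M$, then $|J^\xi-J^{\xi'}|\le C_M(T+\theta\cdot\mathbf J_f^\xi)^{1/2}$.*

*(c) If $u_f=0$, then $|J|\le CT$. The functions $v_T/T$ are uniformly bounded and uniformly Lipschitz. Hence $v$ is Lipschitz, and for each $\varepsilon>0$ we have $v_T\le T(v+\varepsilon)$ on $\Theta$ for all large $T$.*

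*Proof.* Part (a) follows from coercivity, the energy budget and the bound $f_j\le C(1+|z|^2)$.

By (5), the difference in (b) is at most $C_M\int_0^T(1+|z(t)|)e^{-\beta t}dt$. Apply the Cauchy–Schwarz inequality and (a).

If $u_f=0$, then (6) and Young's inequality give $\|x\|_2^2\le CT$, so $|J|\le CT$. By (a), the infimum in (3) can therefore be restricted to controls with $|J|\le C'T$, where $C'$ does not depend on $\theta$ or $\gamma$. This gives the uniform bounds. The last assertion follows by using a finite net of $\Theta$. $\square$

A nonempty family $\Pi$ of periodic processes is *bounded* if some number $b$ bounds the period, $\sup|x|$, and the integral of $|z|^2$ over a period, for every member. We then write $Y(\Pi)$ for the convex hull of the vectors $y(\pi)$, $\pi\in\Pi$, and set
$$w_\Pi(\theta)=\inf_{\pi\in\Pi}\theta\cdot y_f(\pi).$$
This function is concave and Lipschitz.

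**Lemma 2.** *Let $\Pi$ be bounded by $b$, and let $|\xi|\le M$. Starting from $\xi$, apply successively the controls of $\pi_1,\dots,\pi_k\in\Pi$, with $k\le2p+4$, during arbitrary times $t_1,\dots,t_k\ge0$. Then*

$$\Big|J^\xi-\sum_j t_j\,y(\pi_j)\Big|\le C_{b,M},\qquad \|u_l\|_2^2\le\rho\sum_j t_j+(2p+4)b.$$

*Proof.* By (5), each piece starts from a state bounded in terms of $b$ and $M$. Its cost differs from the cost along the periodic trajectory by at most
$$C\int_0^\infty(1+|z_{\pi_j}(t)|)e^{-\beta t}dt\le C.$$
The incomplete last period of each piece contributes a bounded cost and an energy of at most $b$. $\square$

Put $t_*=(2p+4)b/\rho$. If the leader uses $u_l=0$ on $[0,t_*]$ before such a concatenation, his energy on $[0,t]$ is at most $\rho t$ for every $t$.

**Lemma 3.** *Let $0<\varepsilon\le1$.*

*(a) The function $V$ is Lipschitz on $\Theta$.*

*(b) For all large $T$ and all $\theta$, admissible controls with $\theta\cdot\mathbf J_f\le T(v(\theta)+\varepsilon)$ satisfy $J_l\ge T(V(\theta)-C\varepsilon)$. Here $C$ does not depend on $\varepsilon$ or $\theta$.*

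*(c) For each $\alpha>V^*$ there is a finite family $\Pi$ with $y_l(\pi)<\alpha$ on $\Pi$ and $w_\Pi<v$ on $\Theta$.*

*Proof.* By $(\mathcal S)$ and compactness, there are $\delta>0$ and a finite subset of $Y$ that contains, for each $\theta$, a point $y^0$ with $\theta\cdot y^0_f\le v(\theta)-\delta$. Let $y\in Y$ and $\eta=(\theta\cdot y_f-v(\theta))^+$. Then $(\delta y+\eta y^0)/(\delta+\eta)$ is feasible in (4), so

$$V(\theta)\le y_l+C\,(\theta\cdot y_f-v(\theta))^+.\tag{7}$$

By Lemma 1(a), the feasible points of (4) are uniformly bounded. Applying (7) to points that are feasible for another weight proves (a).

Next we show that, for large $T$, controls with $\theta\cdot\mathbf J_f\le T(v(\theta)+1)$ give rise to a periodic process $\pi$ with

$$y(\pi)\le J/T+\varepsilon\mathbf 1.\tag{8}$$

Fix $\eta\in(0,1)$. By Lemma 1(a), there is $t\in[(1-\eta)T,T]$ with $|x(t)|^2\le C/\eta$. Replace both controls by $0$ after $t$. By (6), each cost increases by at most $C(\eta T+1/\eta)$, and the new final state is bounded by a constant $C_\eta$.

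For these controls, the map from the initial to the final state is a contraction of ratio at most $e^{-\beta}$. Its fixed point is thus bounded in terms of $\eta$. Starting from that point gives a periodic process and changes the costs by at most $C_\eta\sqrt T$, by Lemma 1(b). Choosing $\eta$ small and then $T$ large gives (8). Part (b) follows from (7) and (8).

For (c), fix $\theta$. Mixing a nearly optimal point of (4) with $y^0$ gives $y\in Y$ with $y_l<\alpha$ and $\theta\cdot y_f<v(\theta)$. By Carathéodory's theorem, $y$ is a convex combination of at most $p+2$ vectors $y(\pi_j)$. Lemma 2 then provides admissible controls with $J/T\to y$. By (8), a single periodic process satisfies both strict inequalities. They persist for nearby weights, and $\Theta$ is compact. $\square$

### 3.2 One threat for all weights

**Definition 2.** A function $w:\Theta\to\mathbb R$ is *enforceable* if there is a constant $C$ with the following property. For every duration $s>0$ and every $\xi\in\mathbb R^n$, some $\gamma\in\Gamma(s)$ satisfies
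$$\theta\cdot\mathbf J^\xi_f(\gamma,u_f)\ge s\,w(\theta)-C\qquad\text{for all }u_f\text{ and all }\theta\in\Theta.$$

**Lemma 4.** *Let $\delta>0$, $L_0\ge1$ and $\bar v\ge\max v$. There are $M,\bar L,\Lambda$ such that:*

*(a) $f_i\ge\bar v$ for $i=1,\dots,p$ whenever $|x|\ge M$;*

*(b) for each $\theta$ there are $L\in[L_0,\bar L]$ and $\gamma\in\Gamma(L)$ such that, for all $|\xi|\le M$ and all $u_f$, the truncated costs $\hat J_i=\min\{J_i^\xi(\gamma,u_f),\Lambda L\}$ satisfy $\theta\cdot\hat{\mathbf J}\ge L(v(\theta)-\delta)$.*

*Proof.* Coercivity gives $M\ge|x_0|$ satisfying (a). Fix $\theta^0$. By (3), there are arbitrarily large $L$ and strategies $\gamma\in\Gamma(L)$ such that
$$S:=\theta^0\cdot\mathbf J_f(\gamma,u_f)\ge L(v(\theta^0)-\delta/2)\qquad\text{for all }u_f.$$
By Lemma 1(a) and (b), for $|\xi|\le M$,
$$\theta\cdot\mathbf J_f^\xi(\gamma,u_f)\ge S-C_M\big(L^{-1/2}+|\theta-\theta^0|\big)(L+S).$$
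If $L\ge L_0$ is large and $\theta$ is near $\theta^0$, the right side is at least $L(v(\theta)-\delta)$. A finite cover of $\Theta$ gives $\bar L$.

By Lemma 1(a), there is $\Lambda\ge\bar v$ such that, if one follower's cost exceeds $\Lambda L$, then all $p$ costs are at least $\bar vL$. In that case $\theta\cdot\hat{\mathbf J}\ge\bar vL$. Otherwise the truncation has no effect. $\square$

**Proposition 1.** *Let $w$ be concave and Lipschitz on $\Theta$, and let $\Omega\subset\Theta$ be relatively open, with $w<v$ on $\Theta\setminus\Omega$. Let $k:\Theta\to U_l$ be Lipschitz with $|k|^2\le\rho$. Let $h\in C^2(\mathbb R^p\times\mathbb R^n)$ be bounded together with its derivatives of order at most two. Suppose that*

$$\theta\cdot\mathbf f(k(\theta),u_f,x)+\nabla_xh(\theta,x)\cdot\big(a(x,k(\theta))+B_fu_f\big)\ge w(\theta)\tag{9}$$

*for all $\theta\in\Omega$, $u_f\in U_f$ and $x\in\mathbb R^n$. Then $w$ is enforceable.*

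*In particular, taking $\Omega=\emptyset$, every concave Lipschitz function $w<v$ is enforceable.*

*Proof.* Choose $\delta>0$ with $v-w\ge2\delta$ on $\Theta\setminus\Omega$, and let $H=\sup|h|$. Apply Lemma 4 with $L_0\ge(2H+1)/\delta$ and with $\bar v$ an upper bound of both $v$ and $w$. The functions $\theta'\mapsto\theta'\cdot\hat{\mathbf J}-Lw(\theta')$ that can arise in that lemma have a common Lipschitz constant $C_1$. Fix $K>C_1^2+\sup\|\nabla^2_\theta h\|$.

*The potential.* For $t\ge0$, $\zeta\in\mathbb R^p$ and $x\in\mathbb R^n$, put
$$F(\theta;t,\zeta,x)=\theta\cdot\zeta-tw(\theta)+h(\theta,x)+K|\theta|^2,\qquad\Phi(t,\zeta,x)=\min_{\theta\in\Theta}F(\theta;t,\zeta,x).$$
The function $F-\frac K2|\theta|^2$ is convex in $\theta$. Hence the minimizer $\hat\theta(t,\zeta,x)$ is unique, and

$$F(\theta;t,\zeta,x)\ge\Phi(t,\zeta,x)+\tfrac K2|\theta-\hat\theta|^2.\tag{10}$$

Changing $(t,\zeta,x)$ by a vector of norm $r$ changes $F$ by a $Cr$-Lipschitz function of $\theta$. So (10) implies that $\hat\theta$ is Lipschitz. By Danskin's theorem, $\Phi$ is continuously differentiable, with partial derivatives $-w(\hat\theta)$, $\hat\theta$ and $\nabla_xh(\hat\theta,x)$.

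*The strategy.* The leader keeps a vector $\zeta$, initially $0$, which never exceeds the accumulated costs of the followers. He alternates between two modes.

While $\hat\theta\in\Omega$, he plays $u_l=k(\hat\theta(t,\zeta,x))$ and lets $\dot\zeta=\mathbf f(z)$. For each $u_f$, this is a Carathéodory system in $(\zeta,x)$ that is locally Lipschitz with integrable constants. By (6), its unique solution does not blow up. By (9), $\frac d{dt}\Phi\ge0$ almost everywhere in this mode.

As soon as $\hat\theta\notin\Omega$, he freezes $\theta=\hat\theta$ and plays a *stage*. First he uses $u_l=0$, with $\dot\zeta=\mathbf f(z)$, until $|x|\le M$. Then he plays the strategy of Lemma 4(b) for $\theta$ and adds $\hat{\mathbf J}$ to $\zeta$. After the stage he recomputes $\hat\theta$. If less than $\bar L$ units of time remain when the waiting ends, he instead plays $0$ until the end.

During the waiting, $\theta'\cdot\zeta-tw(\theta')$ does not decrease for any $\theta'$, by Lemma 4(a). Also $\theta\cdot\hat{\mathbf J}-Lw(\theta)\ge\delta L\ge2H+1$. At the end of a completed stage we therefore have, for every $\theta'\in\Theta$,
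$$\begin{aligned}F_{\rm new}(\theta')&\ge F_{\rm old}(\theta')-2H+\theta'\cdot\hat{\mathbf J}-Lw(\theta')\\&\ge\Phi_{\rm old}+\tfrac K2|\theta'-\theta|^2+1-C_1|\theta'-\theta|\ \ge\ \Phi_{\rm old}.\end{aligned}$$

*Conclusion.* A completed stage lasts at least one unit of time, so there are finitely many switches. Each switch is determined by the past, and each mode uses at most $\rho$ times its duration in energy. We have thus defined an element of $\Gamma(s)$.

Initially $\Phi\ge-H$, and the waiting part of an unfinished stage lowers $\Phi$ by at most $2H$. So $\Phi\ge-3H$ at some time $t\in[s-\bar L,s]$. At that time $\theta\cdot\zeta\ge tw(\theta)-4H-K$ for all $\theta$. Since the running costs are nonnegative,
$$\theta\cdot\mathbf J^\xi_f\ge sw(\theta)-4H-K-\bar L\max|w|.\qquad\square$$

## 4 Reduction to a finite menu of plans

The leader now offers finitely many plans. We arrange that every response that leaves its plan before a short final interval is strictly dominated by one of the plans.

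**Proposition 2.** *Let $\Pi$ be a bounded family such that $w_\Pi$ is enforceable and $y_l(\pi)\le\alpha$ on $\Pi$. There is a constant $C$ such that, for all large $T$, some closed strategy $\gamma$ satisfies*
$$J_l(\gamma,u_f)\le\alpha T+C\qquad\text{for all }u_f\in\mathcal E_{we}(\gamma).$$

*Proof.* By Lemma 3(c) and Proposition 1, there are a finite family $\Pi'$ and $\delta>0$ such that $w_{\Pi'}+\delta$ is enforceable. Define $t_*$ for the family $\Pi\cup\Pi'$ as after Lemma 2. Let $\ell\ge1$ be a length to be chosen, and suppose $s:=T-\ell-t_*>0$. The constants below do not depend on $\ell$.

*The plans.* Choose finite $1/T$-nets of $Y(\Pi)$ and $Y(\Pi')$. To each pair $(y,y')$ of net points we attach a pair of controls, called a *plan*:

- On $[0,t_*]$, the leader uses $0$ and the followers use a constant in $U_f$ of norm at most $1$. Different plans have different constants.
- On $[t_*,T-\ell]$, both use the controls of at most $p+2$ members of $\Pi$, for durations proportional to the coefficients of a convex combination that represents $y$.
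- On $[T-\ell,T]$, they do the same with $\Pi'$ and $y'$.

By Lemma 2, the plan is admissible and its cost is within $C$ of $sy+\ell y'$.

*The strategy.* The leader plays $0$ on $[0,t_*]$. If $u_f$ agrees there with a plan, let $\tau$ be the largest time up to which it agrees a.e. with that plan. Otherwise let $\tau=t_*$.

If $\tau\ge T-\ell$, we call $u_f$ *compliant*, and the leader follows the plan up to $T$. If $\tau<T-\ell$, he follows it up to $\tau$, enforces $w_\Pi$ on $[\tau,T-\ell]$, and then enforces $w_{\Pi'}+\delta$ on $[T-\ell,T]$.

The energy budget is respected. If two controls agree on $[0,t]$, then either they have the same $\tau<t$ or both have $\tau\ge t$. Hence the map is nonanticipative.

*Noncompliant controls are strictly dominated.* If $\tau<T-\ell$, Lemma 2 shows that the weighted cost on $[t_*,\tau]$ is at least $(\tau-t_*)w_\Pi(\theta)-C$. Adding the two enforced bounds gives
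$$\theta\cdot\mathbf J_f(\gamma,u_f)\ge sw_\Pi(\theta)+\ell w_{\Pi'}(\theta)+\delta\ell-C\qquad\text{for all }\theta\in\Theta.$$
By von Neumann's minimax theorem, there are $y$ and $y'$ in the closures of $Y(\Pi)$ and $Y(\Pi')$ with
$$\mathbf J_f(\gamma,u_f)\ge sy_f+\ell y'_f+(\delta\ell-C)\mathbf 1.$$
Passing to net points changes the right side by at most $1$. So some plan lowers the cost of every follower by at least $\delta\ell-C$. Fix $\ell$, independently of $T$, so that this number is positive.

*The cost of the leader.* A weakly efficient control is now compliant. It is not strictly dominated by its own plan, with which it coincides up to $T-\ell$. So some follower $i$ pays at most $C(1+\ell)$ on $[T-\ell,T]$. The leader's energy on this interval is at most $\rho\ell+C$, and $f_l\le C(1+|u_l|^2+f_i)$. Therefore
$$J_l\le\alpha s+C(1+\ell)\le\alpha T+C(1+\ell).$$

*Closedness.* Noncompliant controls add nothing to the set in Definition 1, and there are finitely many plans. It is thus enough to consider the compliant controls of one plan. They form a closed convex subset of $L_2$ on which $u_l$ is fixed.

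A sequence of such controls with bounded costs has a weakly convergent subsequence. The primitives of these controls converge uniformly, and so do the states, by Gronwall's lemma. The Lipschitz estimate and the convexity in $u_f$ from $(\mathcal{PA})$ make each $J_i$ lower semicontinuous along the subsequence. This proves closedness. $\square$

## 5 The values of the upper level problems

**Proposition 3.** *For each $\theta\in\Theta$, $\ \mathrm{St}_\theta(T)/T\to V(\theta)$.*

*Proof.* A minimizer of $\theta\cdot\mathbf J_f(\gamma,\cdot)$ has weighted cost at most $v_T(\theta)$. Lemmas 1(c) and 3(b) give $\liminf\mathrm{St}_\theta(T)/T\ge V(\theta)$.

Now consider the problem with one follower whose running cost is $\theta\cdot\mathbf f$. It satisfies $(\mathcal{PA})$ and $(\mathcal S)$, and its number $V^*$ equals $V(\theta)$. Let $\alpha>V(\theta)$. Lemma 3(c) and Propositions 1 and 2 give a strategy for which this follower has a minimizer, and every minimizer yields $J_l\le\alpha T+C$. $\square$

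### 5.1 The optimistic problem

**Theorem 1.** *Assume $(\mathcal{PA})$ and $(\mathcal S)$, and suppose that $|u|^2\le\rho$ for all $u\in U_l$. Then, for $\sigma\in\{e,we,pe\}$,*
$$\lim_{T\to\infty}\frac{\mathrm{Opt}_\sigma(T)}T=\min_\Theta V.$$

*Proof.* If all $\theta_i>0$, then $\mathrm{Opt}_\sigma\le\mathrm{St}_\theta$. The upper bound follows from Proposition 3 and the continuity of $V$.

For the lower bound, fix $\varepsilon\in(0,1/2)$. Since $U_l$ is bounded, (6) gives $M\ge|x_0|$ such that $|x(t)|\le e^{-\beta t}|\xi|+M-1$ whenever $u_f=0$. We claim that some $L\ge1$ has the following property: for all $\gamma'\in\Gamma(L)$, $\theta\in\Theta$ and $|\xi|\le M$, there is $u_f$ with

$$\theta\cdot\mathbf J^\xi_f(\gamma',u_f)\le L(v(\theta)+\varepsilon),\qquad|x(L)|\le M.\tag{11}$$

For large $L$, Lemma 1 gives a control that satisfies the first inequality with $\varepsilon/2$. Given a small $\eta>0$, there is $t\in[(1-2\eta)L,(1-\eta)L]$ with $|x(t)|^2\le C/\eta$. Replace $u_f$ by $0$ after $t$. The process before $t$ is unchanged, the cost after $t$ is at most $C(\eta L+1/\eta)$, and
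$$|x(L)|\le e^{-\beta\eta L}(C/\eta)^{1/2}+M-1.$$
Choosing $\eta$ small and then $L$ large proves the claim.

Let $\bar u_f\in\mathcal E_{we}(\gamma)$ and $y=\mathbf J_f(\gamma,\bar u_f)/T$. The control $0$ does not strictly dominate $\bar u_f$, so $|y|\le C$ by Lemma 1. Suppose that $\theta\cdot y\ge v(\theta)+2\varepsilon$ for all $\theta$. We construct a dominating control on successive intervals of length $L$. On each interval, given the past, $\gamma$ induces an element of $\Gamma(L)$, because of the pointwise bound on $U_l$.

Following [6], start from $d_0=0$. On interval $k$, choose $\theta$ such that $d_k^+$ is a multiple of $\theta$, and apply (11). Let $\mathbf J^{(k)}$ be the resulting follower costs, and put
$$d_{k+1}=d_k+\mathbf J^{(k)}-L(y-\varepsilon\mathbf 1).$$
The increment has norm at most $CL$ and a nonpositive scalar product with $d_k^+$. Hence $|d_{k+1}^+|^2\le|d_k^+|^2+CL^2$.

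Using $u_f=0$ on the last incomplete interval, we obtain a control with
$$\mathbf J_f\le T(y-\varepsilon\mathbf 1)+C(\sqrt{LT}+L)\mathbf 1.$$
For large $T$, this contradicts weak efficiency. So $\theta\cdot y<v(\theta)+2\varepsilon$ for some $\theta$, and Lemma 3(b) gives $J_l(\gamma,\bar u_f)\ge T(\min V-C\varepsilon)$. $\square$

### 5.2 The pessimistic problem

**Theorem 2.** (MINIMAX THEOREM) *Assume $(\mathcal{PA})$ and $(\mathcal S)$. Then, for $\sigma\in\{e,we,pe\}$,*
$$\lim_{T\to\infty}\frac{\mathrm{Pes}_\sigma(T)}T=\lim_{T\to\infty}\ \sup_{\theta\in\Theta}\frac{\mathrm{St}_\theta(T)}T=\max_\Theta V.$$

*Proof.* Let $\alpha>V^*$. Lemma 3(c) and Propositions 1 and 2 give
$$\mathrm{Pes}_\sigma(T)\le\mathrm{Pes}_{we}(T)\le\alpha T+C_\alpha$$
for all large $T$.

Conversely, let $\gamma$ be closed. By Lemma 1(a), minimizing sequences for $\theta\cdot\mathbf J_f(\gamma,\cdot)$ have bounded costs, so a minimizer exists for every $\theta$. It is weakly efficient, and therefore

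$$\sup_\Theta\mathrm{St}_\theta(T)\le\mathrm{Pes}_{we}(T).\tag{12}$$

Given $\theta$, take a minimizer for a strictly positive weight close enough to $\theta$. By Lemma 1, we obtain

$$u_f\in\mathcal E_{pe}(\gamma)\quad\text{with}\quad\theta\cdot\mathbf J_f(\gamma,u_f)\le v_T(\theta)+1.\tag{13}$$

Lemmas 1(c) and 3(b) now give $\liminf\mathrm{Pes}_\sigma(T)/T\ge V(\theta)$ for every $\theta$. The middle limit follows from (12) and Proposition 3. $\square$

## 6 The linear-quadratic case

In this section we assume

$$(\mathcal{LQ})\qquad\begin{cases}a(x,u_l)=Ax+B_lu_l,\quad A\text{ Hurwitz},\quad B_l\ne0,\quad U_l=\mathbb R^{m_l},\quad U_f=\mathbb R^{m_f};\\ f_i=(x-r_i)^TQ_i(x-r_i)+u_f^TR_iu_f,\quad Q_i>0,\quad R_i>0\quad(i=1,\dots,p);\\ f_l\text{ is a nonnegative convex polynomial of degree at most }2.\end{cases}$$

By Lyapunov's theorem, $(\mathcal{PA})$ holds after a linear change of state coordinates. Let
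$$Z=\{z:\ Ax+B_lu_l+B_fu_f=0,\ |u_l|^2\le\rho\}$$
be the set of steady states, regarded as processes of period $1$. The mean of a periodic process lies in $Z$. By Jensen's inequality,

$$V(\theta)=\min\{f_l(z):\ z\in Z,\ \theta\cdot\mathbf f(z)\le v(\theta)\}.\tag{14}$$

### 6.1 Explicit expression of the value

We often omit the dependence on $\theta$. Put
$$Q=\sum\theta_iQ_i,\qquad R=\sum\theta_iR_i,\qquad r=Q^{-1}\sum\theta_iQ_ir_i,$$
$$W=(AQ^{-1}A^T+B_fR^{-1}B_f^T)^{-1},\qquad D=B_l^TWB_l.$$
For a constant control $u$ of the leader, let $\lambda=2W(Ar+B_lu)$. The steady state that minimizes $\theta\cdot\mathbf f$ is given by $\hat x=r-\frac12Q^{-1}A^T\lambda$ and $\hat u_f=-\frac12R^{-1}B_f^T\lambda$. Its weighted cost is
$$g(\theta,u)=\sum\theta_i(r-r_i)^TQ_i(r-r_i)+(Ar+B_lu)^TW(Ar+B_lu).$$

Write $\tilde x=x-\hat x$, $\tilde u_f=u_f-\hat u_f$, $\tilde u_l=u_l-u$ and $E=\tilde x^TQ\tilde x+\tilde u_f^TR\tilde u_f$. Then $\dot{\tilde x}=A\tilde x+B_l\tilde u_l+B_f\tilde u_f$, and expanding the squares gives

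$$\theta\cdot\mathbf f+\lambda\cdot(Ax+B_lu+B_fu_f)=g(\theta,u)+E.\tag{15}$$

Let $\kappa^*(\theta)$ be the infimum of the numbers $\kappa>0$ for which the Riccati equation

$$A^TP+PA+Q-PNP=0,\qquad N=B_fR^{-1}B_f^T-\kappa^{-1}B_lB_l^T,\tag{16}$$

has a symmetric solution $P\ge0$. The next lemma is classical in $H^\infty$ control [4, 18]. We prove it in the form that we need.

**Lemma 5.** *We have*

$$\kappa^*=\sup_{L>0}\ \sup_{\|\tilde u_l\|_2=1}\ \min_{\tilde u_f}\int_0^LE\,dt,\qquad\text{where }\tilde x(0)=0.\tag{17}$$

*The function $\kappa^*$ is finite, positive and continuous, and $D\le\kappa^*I$. For every $\kappa>\kappa^*$, equation (16) has a positive definite solution.*

*Proof.* Let $\tilde\kappa$ be the right side of (17). It is finite because $A$ is Hurwitz, and positive because $B_l\neq0$. It is continuous because a small change of $\theta$ multiplies $E$ by a factor close to $1$. If $P\ge0$ solves (16), then

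$$E-\kappa|\tilde u_l|^2+\tfrac d{dt}(\tilde x^TP\tilde x)=\big|R^{1/2}(\tilde u_f+R^{-1}B_f^TP\tilde x)\big|^2-\kappa\big|\tilde u_l-\kappa^{-1}B_l^TP\tilde x\big|^2.\tag{18}$$

The feedback $\tilde u_f=-R^{-1}B_f^TP\tilde x$ thus gives $\tilde\kappa\le\kappa$. At a steady state of this feedback, (18) gives $E\le\kappa|\tilde u_l|^2$. Taking $\tilde u_l=0$ shows that the closed-loop matrix is invertible. So such a steady state exists for every constant $\tilde u_l$, and $\tilde u_l^TD\tilde u_l\le E\le\kappa|\tilde u_l|^2$.

Conversely, let $\kappa>\tilde\kappa$, and let $P(t)$ solve $\dot P=A^TP+PA+Q-PNP$ with $P(0)=0$. The derivative $\dot P$ solves a homogeneous Lyapunov differential equation with initial value $Q$, so $\dot P\ge0$.

Take $L$ in the interval of existence and any $\tilde x(0)$. Use the controls $\tilde u_l=\kappa^{-1}B_l^T\psi$ and $\tilde u_f=-R^{-1}B_f^T\psi$, where $\psi(t)=P(L-t)\tilde x(t)$. Then $\dot\psi=-A^T\psi-Q\tilde x$ and $\psi(L)=0$. So $\tilde u_f$ minimizes the convex functional $\int_0^LE\,dt$ for this $\tilde u_l$. Differentiating $\psi\cdot\tilde x$, and comparing with the minimizer for the zero initial state, we get
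$$\tilde x(0)^TP(L)\tilde x(0)+\kappa\|\tilde u_l\|_2^2=\int_0^LE\,dt\le\big(\sqrt{\tilde\kappa}\,\|\tilde u_l\|_2+C|\tilde x(0)|\big)^2.$$
Since $\kappa>\tilde\kappa$, this bounds $P(L)$ independently of $L$. Thus $P(t)$ exists for all $t$ and increases to a solution of (16). That solution is definite, since $Px=0$ in (16) implies $x^TQx=0$. $\square$

**Definition 3.** A weight $\theta$ is *regular* if $B_l^TW(Ar+B_lu)\ne\kappa^*u$ for all $u$ with $|u|^2\le\rho$.

Regular weights form a relatively open subset of $\Theta$. If $B_l^TWAr$ does not vanish on $\Theta$, then all weights are regular when $\rho$ is small.

**Theorem 3.** *Assume $(\mathcal{LQ})$. Then*

$$v(\theta)=\max_{|u|^2\le\rho}\ \big\{g(\theta,u)+\kappa^*(\theta)(\rho-|u|^2)\big\},\tag{19}$$

*and $(\mathcal S)$ holds. Consequently, for each $\sigma$, $\mathrm{Pes}_\sigma(T)/T$ tends to the maximum over $\Theta$ of the value of the convex program (14). If $\theta$ is regular, then also $v_T(\theta)\le Tv(\theta)+C_\theta$.*

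*Proof.* Let $u$ attain the maximum in (19), and call this maximum $\hat v$. Since $\nabla_ug=B_l^T\lambda$, the Karush–Kuhn–Tucker conditions give $\kappa\ge\kappa^*$ with
$$B_l^T\lambda=2\kappa u,\qquad(\kappa-\kappa^*)(\rho-|u|^2)=0.$$
If $\theta$ is regular, then $\kappa>\kappa^*$. Integrating (15) along any admissible process yields

$$\theta\cdot\mathbf J_f=T\hat v+\kappa\big(\|u_l\|_2^2-\rho T\big)+\int_0^T\big(E-\kappa|\tilde u_l|^2\big)dt-\lambda\cdot(x(T)-x_0).\tag{20}$$

*Upper bound.* Take $\kappa'\ge\kappa$ with $\kappa'>\kappa^*$, and let $P>0$ solve (16) for $\kappa'$. Against a strategy $\gamma$, let the followers use the delayed feedback
$$\tilde u_f(t)=-R^{-1}B_f^TP\,\tilde x\big((t-\eta)^+\big).$$
Because $\gamma$ is nonanticipative, this defines a control successively on intervals of length $\eta$. For fixed $T$, Gronwall's lemma and the energy budget show that the states are bounded and equicontinuous, uniformly in $\eta$. So the first square in (18) tends uniformly to $0$ as $\eta\to0$.

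Since $\|\tilde u_l\|_2^2\le4\rho T$, relations (18) and (20) give
$$v_T(\theta)\le T\hat v+4\rho(\kappa'-\kappa)T+C+\sup_{e\in\mathbb R^n}\big(-e^TPe-\lambda\cdot e\big).$$
Dividing by $T$, letting $T\to\infty$ and then $\kappa'\downarrow\kappa$, we obtain $v\le\hat v$. For a regular weight we may take $\kappa'=\kappa$, which gives $v_T\le T\hat v+C_\theta$.

*Lower bound.* The leader uses an open-loop control. Only responses with $\theta\cdot\mathbf J_f\le CT$ matter, and for these (6) gives $|x(T)|\le C\sqrt T$. If $|u|^2=\rho$, take $u_l\equiv u$ in (20) to obtain $v\ge\hat v$.

Otherwise $\kappa=\kappa^*$. Choose $L$ and a function $\phi$ of norm one for which the minimum in (17) is at least $\kappa^*-\varepsilon$, and extend $\phi$ by $0$. Take $u_l=u+c_T\phi$, where $c_T\ge0$ is such that $\|u_l\|_2^2=\rho T$. Then $c_T^2\le\rho T+O(\sqrt T)$, and every response satisfies
$$\int_0^TE\,dt\ge(\kappa^*-\varepsilon)c_T^2-Cc_T.$$
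By (20), $v\ge\hat v-\varepsilon\rho$. This proves (19).

Finally, $v(\theta)\ge g(\theta,0)+\kappa^*\rho>g(\theta,0)$, and $g(\theta,0)$ is the weighted cost of a point of $Z$. So $(\mathcal S)$ holds and Theorem 2 applies. $\square$

### 6.2 A bounded gap and optimality conditions

Let $\Theta^*$ be the set of maximizers of $V$. We call its elements the *worst weights*.

**Theorem 4.** (BOUNDED GAP) *Assume $(\mathcal{LQ})$. Suppose that every worst weight is regular, and that $f_l\ge c|x|^2-C$ for some $c>0$. Then, for $\sigma\in\{e,we,pe\}$ and $T\to\infty$,*
$$\mathrm{Pes}_\sigma(T)=V^*T+O(1),\qquad\sup_{\theta\in\Theta}\mathrm{St}_\theta(T)=V^*T+O(1).$$

*Proof. Upper bounds.* Let $\Pi$ be the set of $z\in Z$ such that $f_l(z)\le V^*$ and $\theta\cdot\mathbf f(z)\le v(\theta)$ for some $\theta\in\Theta$. This set is compact. It contains the solutions of (14), so $w_\Pi\le v$. If $\theta\notin\Theta^*$, mixing a solution of (14) with a strictly feasible point shows that $w_\Pi(\theta)<v(\theta)$. By Propositions 1 and 2 and by (12), it suffices to verify (9) on a neighbourhood $\Omega$ of $\Theta^*$.

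Let $\Omega'$ be the set of $\theta\in\mathbb R^p$ with $Q,R>0$ for which the system
$$(\kappa I-D)u=B_l^TWAr,\qquad|u|^2=\rho,\qquad\kappa I-D>0$$
has a solution. For such $\theta$, the function $\kappa\mapsto|(\kappa I-D)^{-1}B_l^TWAr|^2$ has a negative derivative wherever $\kappa I-D>0$. By the implicit function theorem, $\Omega'$ is open, and the solution $u(\theta)$ is unique and smooth. So is the corresponding $\lambda(\theta)$.

Since $D\le\kappa^*I$, the proof of Theorem 3 shows that every regular weight lies in $\Omega'$ and satisfies $v(\theta)=g(\theta,u(\theta))$.

Choose $\chi\in C_c^\infty(\Omega')$ with $0\le\chi\le1$ and $\chi=1$ near $\Theta^*$. Let $\Omega$ be the set of regular weights in the interior of $\{\chi=1\}$. Let $\Psi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ be the identity on the unit ball, and put
$$k(\theta)=\chi(\theta)u(\theta),\qquad h(\theta,x)=M\chi(\theta)\,\lambda(\theta)\cdot\Psi(x/M).$$

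Let $\theta\in\Omega$. If $|x|<M$, then by (15) the left side of (9) is at least $v(\theta)\ge w_\Pi(\theta)$. If $|x|\ge M$, it is at least
$$c(|x|^2+|u_f|^2)-C(1+|x|+|u_f|),$$
where $C$ does not depend on $M$. For large $M$ this exceeds $\max w_\Pi$. Hence (9) holds.

*Lower bounds.* Fix $\bar\theta\in\Theta^*$. Program (14) has a strictly feasible point with $u_l=0$. So there are multipliers $\mu,\nu\ge0$ and $q\in\mathbb R^n$ such that, for all $z$,

$$f_l+\mu\big(\bar\theta\cdot\mathbf f-v(\bar\theta)\big)+\nu\big(|u_l|^2-\rho\big)+q\cdot(Ax+B_lu_l+B_fu_f)\ge V^*.\tag{21}$$

Put $G=f_l+\mu\,\bar\theta\cdot\mathbf f+\nu|u_l|^2$ and $\varphi(t)=1-((t-T+1)^+)^2$. Multiply (21) by $\varphi$ along an admissible process and integrate by parts:
$$\int_0^T\varphi G\,dt-\int_{T-1}^T\dot\varphi\;q\cdot x\,dt\ge T\big(V^*+\mu v(\bar\theta)+\nu\rho\big)-C.$$
Since $\dot\varphi^2=4(1-\varphi)$ and $G\ge c|x|^2-C$, we have $|\dot\varphi\,q\cdot x|\le(1-\varphi)G+C$. The left side is therefore at most $\int_0^TG\,dt+C$. Using the energy budget, we obtain
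$$J_l\ge V^*T-\mu\big(\bar\theta\cdot\mathbf J_f-Tv(\bar\theta)\big)-C.$$

By Theorem 3, it follows that $J_l\ge V^*T-C$ whenever $\bar\theta\cdot\mathbf J_f\le v_T(\bar\theta)+1$. This applies to the response in (13), and to every pair in the definition of $\mathrm{St}_{\bar\theta}(T)$. $\square$

**Corollary 1.** (FIRST ORDER NECESSARY CONDITIONS) *Assume $(\mathcal{LQ})$ and $V^*>\inf_Zf_l$. Let $\bar\theta$ be a regular worst weight, and let $\bar z$ solve (14) for $\bar\theta$. Let $\hat z=(u,\hat u_f,\hat x)$ be the steady state associated with the maximizer in (19). Then there are $\mu>0$, $\nu\ge0$ and $q\in\mathbb R^n$ such that*
$$\nabla f_l(\bar z)+\mu\sum_i\bar\theta_i\nabla f_i(\bar z)+\big(2\nu\bar u_l+B_l^Tq,\ B_f^Tq,\ A^Tq\big)=0,\qquad\nu(|\bar u_l|^2-\rho)=0,$$
$$f_i(\bar z)\le f_i(\hat z),\qquad\bar\theta_i\big(f_i(\bar z)-f_i(\hat z)\big)=0,\qquad i=1,\dots,p.$$

*Proof.* Take the multipliers in (21). If $\mu=0$, then $f_l\ge V^*$ on $Z$, contrary to the assumption. This gives the first line.

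Let $\Pi$ be as in the preceding proof. Since $\mu>0$, inequality (21) shows that $w_\Pi(\bar\theta)=v(\bar\theta)$, and that the minimizers of $\bar\theta\cdot\mathbf f$ on $\Pi$ are the solutions of (14). By strict convexity, they all have the same $(u_f,x)$. So $w_\Pi$ has gradient $\mathbf f(\bar z)$ at $\bar\theta$, by Danskin's theorem.

Near $\bar\theta$ we have $v(\theta)=g(\theta,u(\theta))$, with $|u(\theta)|^2=\rho$ and $\nabla_ug=2\kappa u$. So $v$ has gradient $\mathbf f(\hat z)$ at $\bar\theta$. The function $v-w_\Pi$ is minimal at $\bar\theta$, which gives
$$(\theta-\bar\theta)\cdot(\mathbf f(\hat z)-\mathbf f(\bar z))\ge0\qquad\text{for all }\theta\in\Theta.$$
Together with $\bar\theta\cdot\mathbf f(\hat z)=\bar\theta\cdot\mathbf f(\bar z)$, this is the second line. $\square$

Thus every follower who has positive weight in $\bar\theta$ is exactly indifferent between the leader's plan and his threat.

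### 6.3 An example

Take $p=2$, $x_0=0$, $\rho=1/16$, and
$$\dot x=-x+u_l+u_1+u_2,\qquad f_{1,2}=(x\mp1)^2+2u_1^2+2u_2^2,\qquad f_l=x^2.$$
With $s=\theta_1-\theta_2\in[-1,1]$, we have $\theta\cdot\mathbf f=(x-s)^2+2u_1^2+2u_2^2+1-s^2$.

*Open loop.* The followers' problem is strictly convex, so its efficient controls are the weighted minimizers. Their states have the form $x=sx^1+\mathcal Gu_l$, with $\mathcal G$ linear and independent of $s$. For constant $u_l$, the optimality system reads
$$\ddot x=2x-s-u_l,\qquad x(0)=0,\qquad\dot x(T)+x(T)=u_l.$$
Hence $x(t)=(s+u_l)/2+O(e^{-\sqrt2t}+e^{-\sqrt2(T-t)})$.

Since $\max_{s=\pm1}\|sx^1+\mathcal Gu_l\|_2^2\ge\|x^1\|_2^2$, the control $u_l=0$ is optimal for the pessimistic leader. Its value is $T/4+O(1)$, and the worst weights are $s=\pm1$. A leader who knows $s$ can use $u_l=-s/4$ and pay at most $9T/64+O(1)$. The gap is therefore at least $7T/64-O(1)$.

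At $u_l=0$ and $s=\pm1$, the derivative of the leader's cost in the direction $u_l\equiv1$ is $\pm T/2+O(1)$. The example fits the setting of [8] once a constant state coordinate is added, and condition (88) of [8, Theorem 9] would make this derivative zero. That condition therefore fails for large $T$.

*Closed loop.* Here $W=\kappa^*=1/2$, and (19) gives $v=1-s^2+\frac12(|s|+\sqrt\rho)^2$. Every $s\ne0$ is regular. Program (14) has a solution with $u_1=u_2=0$, and
$$V=\Big(\big(|s|-(|s|+\tfrac14)/\sqrt2\big)^+\Big)^2.$$
The worst weights are $s=\pm1$. By Theorem 4, both $\mathrm{Pes}_\sigma(T)$ and $\sup_\theta\mathrm{St}_\theta(T)$ equal $(1-5\sqrt2/8)^2\,T+O(1)$.

**Remark 2.** The maximum in Theorem 2 cannot be restricted to individual followers. In the same system, take $\rho=1$ and $f_l=(u_1+u_2-1)^2$. Then $V=0$ at $s=\pm1$, whereas $V=(1-1/\sqrt2)^2$ at $s=0$.

**Remark 3.** We have not proved Theorem 1 for an active energy budget, nor Theorem 4 when a worst weight is not regular. Time-dependent data, unstable dynamics and a free final time are not covered.

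## References

[1] J. Abernethy, P. L. Bartlett and E. Hazan, Blackwell approachability and no-regret learning are equivalent, Proc. 24th Conference on Learning Theory (2011), pp. 27–46.

[2] E. R. Arunachaleswaran, N. Collina and J. Schneider, Learning to play against unknown opponents, arXiv:2412.18297.

[3] R. J. Aumann and M. Maschler, Repeated Games with Incomplete Information, MIT Press, 1995.

[4] T. Başar and P. Bernhard, $H^\infty$-Optimal Control and Related Minimax Design Problems, 2nd ed., Birkhäuser, 1995.

[5] T. Başar and G. J. Olsder, Dynamic Noncooperative Game Theory, 2nd ed., Academic Press, 1995.

[6] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956), pp. 1–8.

[7] H. Bonnel and J. Morgan, Semivectorial bilevel optimization problem: penalty approach, J. Optim. Theory Appl. 131 (2006), pp. 365–382.

[8] H. Bonnel and J. Morgan, Optimality conditions for semivectorial bilevel convex optimal control problems, CSEF Working Paper 301, 2011.

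[9] H. Bonnel and J. Morgan, Semivectorial bilevel convex optimal control problems: existence results, SIAM J. Control Optim. 50 (2012), pp. 3224–3241.

[10] V. Bruyère, J.-F. Raskin and C. Tamines, Stackelberg-Pareto synthesis, arXiv:2102.08925.

[11] E. Filiot, R. Gentilini and J.-F. Raskin, The adversarial Stackelberg value in quantitative games, arXiv:2004.12918.

[12] A. M. Geoffrion, Proper efficiency and the theory of vector maximization, J. Math. Anal. Appl. 22 (1968), pp. 618–630.

[13] Yu. B. Germeier, Non-Antagonistic Games, Reidel, 1986.

[14] C. Hernández, N. Hernández-Santibáñez, E. Hubert and D. Possamaï, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.

[15] J. Kwon and P. Mertikopoulos, A continuous-time approach to online optimization, J. Dyn. Games 4 (2017), pp. 125–148.

[16] J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader, arXiv:2607.21890.

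[17] A. Scagliotti, Minimax problems for ensembles of control-affine systems, arXiv:2405.05782.

[18] G. Tadmor, Worst-case design in the time domain: the maximum principle and the standard $H_\infty$ problem, Math. Control Signals Systems 3 (1990), pp. 301–324.

[19] R. B. Vinter, Minimax optimal control, SIAM J. Control Optim. 44 (2005), pp. 939–968.
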